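# Online Caching in Tree Networks: A Sharp Capacity Threshold for Hit Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the caches of a tree network must be before efficient caching becomes nearly optimal. Joshi et al. (2026) achieve $(1+\epsilon)$-approximate sublinear regret on bounded-depth trees with capacity $\tilde\Omega(1/\epsilon^2)$. We show that the order $1/\epsilon^2$ is necessary in general and find its constant for hit maximization, where all caches give the same reward. On trees whose capacities are all at least $C$, the best polynomial-time approximation ratio is
$$1-(1+o(1))\sqrt{\frac{2}{27\pi C}}\qquad\text{as } C\to\infty,$$
unless NP = RP. The hardness holds for two levels of caches when the upper cache may be large, and for equal capacities when the depth is unbounded. The matching algorithm works at every depth and never overfills a cache. Consequently, the capacity threshold for efficient $(1+\epsilon)$-approximate sublinear regret is $(1+o(1))\frac{2}{27\pi\epsilon^2}$ as $\epsilon\to0$. With level-dependent rewards, the offline ratio is the same for two levels. For more levels we determine its distance from 1 within a factor of $3\sqrt3/2+o(1)$.

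**Keywords:** Network Caching, Hardness of Approximation, Dependent Rounding, Regret Minimization

## 1. Introduction

Content delivery networks often arrange their caches in a hierarchy, and a request climbs from its client toward the source until it meets a copy of the file. An upper cache is shared by many clients, so its contents cannot suit all of them. For general networks, the standard guarantee for this placement problem is $1-1/e$ (Shanmugam et al., 2013; Ioannidis and Yeh, 2016; Li et al., 2021).

Joshi et al. (2026) showed that trees with large caches allow much more. They solve a linear program, sample each file's placement independently, and leave headroom for sampling fluctuations. On a tree with $\ell$ caches and depth $m$, this gives $(1+\epsilon)$-approximate sublinear regret over $T$ rounds when $C=\Omega(\log(\ell T/\delta)/\epsilon^2)$. The running time is exponential in $m$, and capacities are violated with probability up to $\delta$. Their NP-hardness result concerns exact optimization. It leaves open whether the capacity requirement belongs to the method or to the problem.

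A simple example suggests the answer. An upper cache holds a third of a large library. For every set of $3C/2$ files, one client requests those files and has a private cache of capacity $C$. A fractional solution serves every request. In an integral solution, the number of a client's files in the upper cache is nearly binomial with mean $C/2$, and any shortfall is missed. The fraction of missed requests is asymptotically
$$\gamma_C:=\sqrt{\frac{2}{27\pi C}} .$$

**Our Contributions** We first show that this loss is a computational barrier. It is NP-hard to distinguish instances in which a fraction $o(\gamma_C)$ of the requests must be missed from those in which a fraction $(1-o(1))\gamma_C$ must be missed (Theorem 1). The bound therefore applies to all efficient algorithms, whatever relaxation they use.

Next, we show that depth adds nothing to the leading term. For hit maximization, we round any fractional solution with relative loss $\gamma_C+O(C^{-5/8})$, in polynomial time and with hard capacities (Theorem 2). Each cache passes part of its random overflow to its descendants. The difficulty is that these corrections feed into one another over arbitrarily many levels. We choose them so that the variance at a cache never exceeds that of its own uncorrected overflow.

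Together, these results locate the capacity threshold for online hit maximization (Theorem 5). The threshold does not depend on the depth, the number of caches or the horizon.

Section 2 gives the model. Sections 3 and 4 present the lower bound and the algorithm, and Section 5 treats the online problem. Appendix A discusses related work, Appendices B–D contain the proofs, and Appendix E treats level-dependent rewards.

## 2. System Model

We use the model of Joshi et al. (2026), including the unequal capacities that they allow. The source is the root of a tree, the $n$ clients are its leaves, and the other nodes are caches. Client $i$ reaches the source through the $m$ caches of $\mathrm{Path}(i)$. The library has $N$ files of equal size. A configuration $Y$ stores at most $C_j\le N$ files in cache $j$. Throughout, **$C$ is a lower bound on all the capacities**.

In each of $T$ rounds, a policy selects a configuration and then every client requests one file. The requests are fixed in advance. A request earns the reward $r_j$ of the first cache on its path that holds the file, and earns zero if there is none. Rewards do not increase toward the source. In *hit maximization*, all $r_j$ equal 1. We consider this case everywhere except in Appendix E.

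The offline problem is to find the best fixed configuration, whose total reward is $\mathrm{OPT}$. The $\alpha$-approximate regret of a policy is
$$\mathrm{Reg}_T(\alpha)=\mathrm{OPT}-\alpha\cdot\mathbb E[\text{total reward of the policy}].$$
We write $z_+=\max(z,0)$, and we suppress the routine rounding of real numbers to polynomially many bits.

## 3. Problem Complexity and Hardness

**Theorem 1** *For every $\kappa>0$ and every sufficiently large fixed $C$, it is NP-hard to distinguish the following cases:*

- *(Yes) some configuration hits at least a fraction $1-\kappa\gamma_C$ of the requests;*
- *(No) no configuration hits more than a fraction $1-(1-\kappa)\gamma_C$.*

*This holds (a) for $m=2$, and (b) for even $C$, on trees of unbounded depth in which every capacity equals $C$.*

In (a), the upper cache grows with the instance. Some parameter must grow: if the depth and all capacities are bounded, dynamic programming over the contents of a cache's ancestors solves the problem exactly.

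The reduction imitates the example of Section 1. Files represent values of variables over $\mathbb F_3$, so an assignment occupies a third of the library. We use the constraint satisfaction problems of Chan (2016) with a code whose words are nearly balanced. A good assignment then places almost exactly $C/2$ of a typical client's files in the upper cache.

In a No instance, the upper cache need not encode an assignment. We penalize such contents using a vanishing fraction of the clients, which preserves the leading constant. The proof is in Appendix B.

## 4. An Efficient Offline Algorithm for Trees of Any Depth

### 4.1. Fractional Tree Cache

Let $X_{if}$ be the number of requests of client $i$ for file $f$. We use the usual relaxation
$$\max\ \sum_{i,f}X_{if}\min\Big\{1,\sum_{j\in\mathrm{Path}(i)}x_{jf}\Big\}\quad\text{s.t.}\quad \sum_f x_{jf}\le C_j,\quad 0\le x_{jf}\le1. \tag{1}$$
It is a linear program of polynomial size, and its value is at least $\mathrm{OPT}$.

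**Theorem 2** *There are an absolute constant $c_0$ and a randomized polynomial-time algorithm with the following guarantee. Given any feasible $x$ on a tree of any depth, it outputs a configuration that respects all capacities and satisfies, for every $i$ and $f$,*
$$\Pr[f\text{ is stored on }\mathrm{Path}(i)]\ \ge\ \big(1-\gamma_C-c_0C^{-5/8}\big)\min\Big\{1,\sum_{j\in\mathrm{Path}(i)}x_{jf}\Big\}.$$
*In particular, hit maximization has a $(1-\gamma_C-c_0C^{-5/8})$-approximation.*

By enlarging $c_0$, we may assume $C\ge256$. Set
$$\delta=C^{-1/4},\qquad \eta=C^{-1/8},\qquad K=(1-\delta)/\delta .$$

Let $y_{jf}$ be the total mass of $f$ at cache $j$ and its ancestors, truncated at 1. Replace $x_{jf}$ by the increase of $y_{\cdot f}$ at $j$. Then pad each cache with its own dummy files so that $\sum_fx_{jf}=C_j$.

Every quantity computed at a cache will depend only on that cache and its ancestors. We therefore describe the algorithm along one path, numbered $1,\dots,m$ from the top, with $y_{0f}=0$.

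### 4.2. Passing Overflow down the Tree

Draw independent uniform variables $U_f\in(0,1]$. Let $\tau_f$ be the cache $j$ with $y_{j-1,f}<U_f\le y_{jf}$, if there is one. Storing each file at $\tau_f$ would lose nothing, but cache $j$ would have overflow
$$G_j=|\{f:\tau_f=j\}|-C_j,$$
with mean zero and variance $V_j=\sum_fx_{jf}(1-x_{jf})$. Define
$$\hat V_j=V_j+\eta C_j,\qquad B_j=\sum_fx_{jf}(1-y_{jf}),\qquad \theta_j=\min\Big\{\frac2{\hat V_j},\frac1{B_j}\Big\},\qquad \rho_j=1-\theta_jB_j,$$
where $1/0=\infty$. Starting from $\lambda_{0f}=0$, put
$$Z_j=G_j+\sum_fx_{jf}\lambda_{j-1,f},\qquad \lambda_{jf}=\lambda_{j-1,f}+\theta_jx_{jf}Z_j. \tag{2}$$

Here $Z_j$ is the overflow at $j$ including what $j$ inherits from above. The cache postpones the signed mass $\theta_jx_{jf}(1-y_{jf})Z_j$ of each file $f$. This leaves the residual overflow $\rho_jZ_j$.

**Lemma 3** *Each $Z_j$ can be written as $\sum_f\xi_f$, where $\xi_f$ depends only on $U_f$, has mean zero and satisfies $|\xi_f|\le1$. Moreover, $\mathrm{Var}(Z_j)\le V_j$.*

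### 4.3. Sharing the Residual Overflow

We charge the residual overflow to the files through the potential
$$\psi(y)=\tfrac{\sqrt3}{2}\big(y-\tfrac13\big)_+^2 .$$
Thus the first third of a file's mass is free, as in the example. Define the shares
$$L_{jf}=\psi(y_{jf})-\psi(y_{j-1,f})+\eta x_{jf},\qquad L_j=\sum_fL_{jf}.$$

**Lemma 4** *We have $\eta x_{jf}\le L_{jf}\le2x_{jf}$ and $\rho_j\sqrt{\hat V_j}\le L_j/\sqrt C$. Also, $\sum_{j\le m}L_{jf}\le\big(\frac{2}{3\sqrt3}+\eta\big)y_{mf}$.*

### 4.4. Sampling an Integral Allocation

The corrections above are fractional. We realize them on a small random set of *flexible* files, amplified by the factor $K$. These files use fresh randomness, so conditional expectations follow the linear system (2) up to a small clipping error.

**Algorithm 1** (Rounding with overflow feedback)

1. For every file independently, draw $U_f$ and $U'_f$ uniformly from $(0,1]$. Declare the file flexible with probability $\delta$ and rigid otherwise. Use the same draws throughout the tree.
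2. Going down the tree, compute (2) from the $U_f$ of *all* files. With $H_{0f}=0$, set
$$H_{jf}=y_{jf}-K(1-y_{jf})\lambda_{jf},\qquad D_{jf}=K\,\frac{L_{jf}}{L_j}\,\rho_j(Z_j)_+ .$$
3. Propose a rigid file at $j$ if $\tau_f=j$. Propose a flexible file at $j$ if $H_{j-1,f}+D_{jf}<U'_f\le H_{jf}$.
4. Store the proposals at $j$. If there are more than $C_j$, keep a uniformly random $C_j$ of them and discard the rest.

Lemmas 3 and 4 and Theorem 2 are proved in Appendix C.

## 5. Online Algorithm

Algorithm 1 does not look at the requests, so it can be combined with online gradient ascent. Let $\Gamma$ be the largest total capacity on a client's path. For equal capacities, $\Gamma=mC$.

**Theorem 5** *Fix $\kappa\in(0,1)$ and let $\epsilon>0$ be sufficiently small. For hit maximization on trees whose capacities are all at least $C$:*

1. *If $C\ge(1+\kappa)\frac{2}{27\pi\epsilon^2}$, a polynomial-time policy respects all capacities and has $\mathrm{Reg}_T(1+\epsilon)\le n\sqrt{\Gamma T}$ at every depth.*
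2. *If $C\le(1-\kappa)\frac{2}{27\pi\epsilon^2}$ and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time policy has $\mathrm{Reg}_T(1+\epsilon)\le\mathrm{poly}(n,N)\,T^{1-\beta}$ for a constant $\beta>0$, even for $m=2$. This remains true if the policy may violate a capacity with a sufficiently small constant probability, depending on $\epsilon$ and $\kappa$.*

The proof is in Appendix D. For equal capacities, part 1 also removes the factor $(n\ln Nn)^{1/4}$ from the regret bound of Joshi et al. (2026).

## 6. Conclusion

For hit maximization with large caches, the loss that efficient algorithms must accept is asymptotically $\gamma_C$. Two levels already force it, and further levels do not increase it. We have not determined the leading constant when rewards depend on the level and $m\ge3$. The exact ratio for a fixed small $C$ also remains open.

## Appendix A. Related Work

The closest work is Joshi et al. (2026). Earlier, Poularakis and Tassiulas (2016) proved NP-hardness for hierarchical caching and gave a $(1-1/e)$-approximation for two levels. Relaxation (1) is standard (Shanmugam et al., 2013; Ioannidis and Yeh, 2016). Pintér and Stangl (2026) solve network caching exactly in time that is fixed-parameter tractable in the number of caches.

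Two-level caching is a concave coverage problem. Barman et al. (2020, 2021) found tight Poisson thresholds for such problems, and the two-level analysis in Appendix E follows their use of convex order. Our hard instances have bounded request sets, which leads to a binomial constant. Theorem 1 is also close in spirit to the discrepancy hardness of Charikar et al. (2011), which is tight up to an unspecified constant. Our reduction uses the theorem of Chan (2016) as a black box.

Rounding from the top of a tree resembles online correlated selection (Gao et al., 2021; Blanc and Charikar, 2021) and online dependent rounding (Naor et al., 2023). The guarantees in those works do not improve with the capacity of the arriving node. Independent proposals followed by contention resolution, as in Naor et al. (2023), give loss $1/\sqrt{2\pi C}$ when combined with the scheme of Kashaev and Santiago (2021). Theorem 2 lowers this by the factor $3\sqrt3/2$ asymptotically, and Theorem 1 shows that no further factor is possible.

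The identity behind Lemma 3 is the energy identity for successive over-relaxation (Ostrowski, 1954). Linear feedback is also used to control discrepancy by Alweiss et al. (2021).

## Appendix B. Proof of Theorem 1

An instance with capacities at least $C+1$ also has capacities at least $C$, and $\gamma_{C+1}/\gamma_C\to1$. We may therefore assume $C=2h$. Put $k=3h$. All asymptotics below are in $k$ and are uniform over instances.

### B.1. Background

Let $\mathcal A$ be a subgroup of $\mathbb F_3^k$. An instance of Max-$\mathcal A$ consists of disjoint variable sets $\mathcal V_1,\dots,\mathcal V_k$ and a multiset $E$ of constraints $(v,b)$, where $v\in\mathcal V_1\times\dots\times\mathcal V_k$ and $b\in\mathbb F_3^k$. An assignment $\sigma$ of values in $\mathbb F_3$ satisfies $(v,b)$ if $\sigma(v)-b\in\mathcal A$.

**Theorem 6 (Chan, 2016, Theorem 1.1)** *Fix $k\ge3$ and $\zeta>0$. Suppose that any two coordinates of a uniform element of $\mathcal A$ are independent and uniform. It is NP-hard to distinguish instances in which some assignment satisfies at least a fraction $1-\zeta$ of $E$ from those in which none satisfies more than a fraction $|\mathcal A|/3^k+\zeta$.*

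Chan's instances are weighted. Weights can be replaced by multiplicities with an arbitrarily small change in $\zeta$. We take $\zeta=3^{-k}/k$.

### B.2. A Nearly Balanced Code

Let $d=\lceil\log_3k\rceil$. Index the coordinates by $i\in\{0,\dots,k-1\}$, with ternary digits $i_0,\dots,i_{d-1}$ starting from the least significant. Let $\mathcal A$ consist of the words
$$c_i=a+\sum_sa_si_s,\qquad a,a_0,\dots,a_{d-1}\in\mathbb F_3 .$$
A random affine function takes independent uniform values at two distinct points, so Theorem 6 applies. For $w\in\mathbb F_3^k$ and uniform $c\in\mathcal A$, define
$$A(w,c)=|\{i:w_i=c_i\}|-h,\qquad \Psi(w)=\min_{M\in\mathbb R}\mathbb E_c|A(w,c)-M| .$$
The function $\Psi$ is constant on cosets of $\mathcal A$ and takes values in $[0,k]$.

**Lemma 7** *(i) $\mathbb E_c|A(0,c)|\le3d+1$. (ii) For uniform $w\in\mathbb F_3^k$, $\mathbb E_w\Psi(w)\ge(\frac23-o(1))\sqrt{k/\pi}$.*

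**Proof** (i) Suppose $s$ is the least index with $a_s\ne0$. This has probability at most $3^{-s}$. Every aligned block of $3^{s+1}$ coordinates is then exactly balanced, so $|A(0,c)|\le3^{s+1}$. With probability $3^{-d}$ there is no such index, and then $|A(0,c)|\le3^d$. Summing gives the bound.

(ii) For every $w$, pairwise independence gives $\mathbb E_cA=0$ and $\mathbb E_cA^2=2k/9$. A minimizer $M$ thus satisfies
$$|M|\le\mathbb E_c|A-M|\le\mathbb E_c|A|\le\sqrt{2k/9}.$$
Since $|A-M|\ge|A|-M\,\mathrm{sgn}A$, we get
$$\Psi(w)\ge\mathbb E_c|A(w,c)|-\sqrt{2k/9}\;\big|\mathbb E_c\,\mathrm{sgn}A(w,c)\big| .$$
For fixed $c$ and uniform $w$, the variable $A(w,c)$ is a centered $\mathrm{Bin}(k,1/3)$. The first term therefore has mean $(\frac23+o(1))\sqrt{k/\pi}$.

For the second term, use
$$\mathbb E_w\big(\mathbb E_c\,\mathrm{sgn}A(w,c)\big)^2=\mathbb E_{c,c'}\,\mathbb E_w\big[\mathrm{sgn}A(w,c)\,\mathrm{sgn}A(w,c')\big].$$
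For fixed $c,c'$, the pair $(A(w,c),A(w,c'))$ is a sum of $k$ independent, bounded, centered vectors. Both variances are $2k/9$, and the covariance is $A(0,c-c')/3$. By (i), the covariance is at most $\sqrt k$ in absolute value for all but a fraction $o(1)$ of the pairs. Along any sequence of such pairs, the bivariate central limit theorem shows that the inner expectation tends to zero. It therefore does so uniformly, and the second term has mean $o(\sqrt k)$. ∎

### B.3. The Reduction

Let $d_u$ be the number of constraints containing variable $u$, and omit variables with $d_u=0$. Give $u$ a collection of $d_u$ disjoint *blocks* of files. Each block has $k$ files, $h$ of each color in $\mathbb F_3$. Thus $N=3hk|E|$.

There is one upper cache, of capacity $N/3$. Every client has a private lower cache of capacity $C$ and requests a set $F$ of $k$ distinct files, one per round. If the upper cache holds $R$, the best choice for the lower cache leaves the client with exactly
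$$(k-C-|F\cap R|)_+=(h-|F\cap R|)_+$$
misses. We may assume $|R|=N/3$.

Put $\omega=1/\lceil k^{1/4}\rceil$. The request sets follow this distribution.

- **Block clients**, with probability $\omega$: $F$ is a uniformly random block.
- **Constraint clients**, with probability $1-\omega$: choose $(v,b)\in E$ and $c\in\mathcal A$ uniformly. Independently for each $i$, put in $F$ a uniformly random file of variable $v_i$ and color $b_i+c_i$.

For fixed $k$, the support has polynomial size $P$. Create $\lfloor k^2P\Pr[F]\rfloor$ clients for each set $F$. Their empirical distribution is within total variation $k^{-2}$ of the one above. The mean number of misses changes by at most $1/k$, which we ignore.

**Completeness.** Let $\sigma$ satisfy a fraction $1-\zeta$ of the constraints. Store all files of each variable $u$ that have color $\sigma(u)$. Block clients then have no misses. A constraint client has $|F\cap R|-h=A(w,c)$, where $w=\sigma(v)-b$. If $w\in\mathcal A$, this has the same law as $A(0,c)$. By Lemma 7(i), the mean number of misses is at most $3d+1+\zeta h=O(\log k)$.

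**Soundness.** Consider a No instance and any assignment $\sigma$. For $g\in\mathbb F_3^k$, subtract $g_i$ from the values on $\mathcal V_i$. The resulting assignment satisfies exactly the constraints with $\sigma(v)-b\in g+\mathcal A$. Hence every coset has probability at most $|\mathcal A|/3^k+\zeta$. The coset of $\sigma(v)-b$ is therefore within total variation $3^k\zeta=1/k$ of uniform. By Lemma 7(ii), every assignment satisfies
$$\mathbb E_{(v,b)}\Psi(\sigma(v)-b)\ge\big(\tfrac23-o(1)\big)\sqrt{k/\pi}. \tag{3}$$

Fix $R$. Let $g_u(a)$ be the fraction of the files of variable $u$ and color $a$ that lie in $R$, and let $s_u=\sum_ag_u(a)$. Draw $u$ with probability proportional to $d_u$. Since $|R|=N/3$, we have $\mathbb Es_u=1$. Put $\Delta=\mathbb E|1-s_u|$. The blocks of $u$ contain on average $hs_u$ files of $R$. By convexity, block clients have on average at least
$$h\,\mathbb E(1-s_u)_+=h\Delta/2 \tag{4}$$
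misses.

For each $u$, choose a probability vector $p_u$ with $\|p_u-g_u\|_1=|1-s_u|$. Scale $g_u$ down if $s_u>1$, and add mass otherwise. Independently for each $u$, draw $\sigma(u)\sim p_u$ together with a set $S_u\subseteq\mathbb F_3$ such that
$$\Pr[a\in S_u]=g_u(a)\ \text{ for all }a,\qquad \mathbb E\,|S_u\triangle\{\sigma(u)\}|=|1-s_u| .$$
To do so, couple each indicator $\mathbf 1[a\in S_u]$ monotonically with $\mathbf 1[\sigma(u)=a]$.

The variables of a constraint are distinct. For a constraint client, $|F\cap R|$ therefore has the same law as
$$X=|\{i:b_i+c_i\in S_{v_i}\}|,$$
and $\mathbb EX=k\,\mathbb Es_u/3=h$. Let $X'=h+A(w,c)$, where $w=\sigma(v)-b$.

Condition on everything except $c$. The difference $X-X'$ is a sum of pairwise independent terms, one for each coordinate. Its conditional variance is at most
$$\nu=\tfrac13\sum_i|S_{v_i}\triangle\{\sigma(v_i)\}|,\qquad\text{and}\qquad\mathbb E\nu=h\Delta .$$
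Replacing $X-X'$ by its conditional mean gives $\mathbb E_c|X-h|\ge\Psi(w)-\sqrt\nu$. Using (3) and $\mathbb EX=h$, constraint clients have on average
$$\mathbb E(h-X)_+=\tfrac12\mathbb E|X-h|\ge\big(\tfrac13-o(1)\big)\sqrt{k/\pi}-\tfrac12\sqrt{h\Delta} \tag{5}$$
misses.

Combine (4) and (5) with weights $\omega$ and $1-\omega$, and use $\omega z^2-z\ge-1/(4\omega)$ at $z=\sqrt{h\Delta}$. The mean number of misses is at least
$$(1-\omega)\big(\tfrac13-o(1)\big)\sqrt{k/\pi}-\frac1{8\omega}=(1-o(1))\,\gamma_Ck .$$
Each client makes $k$ requests and $\log k=o(\gamma_Ck)$, so (a) follows.

For (b), duplicate the constraints so that $|E|$ is even. Replace the upper cache by a chain of $k|E|/2$ caches of capacity $C$. The chain can hold exactly the sets of at most $N/3$ files, so the optimum is unchanged. ∎

## Appendix C. Analysis of the Rounding Algorithm

### C.1. Proof of Lemma 3

For $s\ne u$, let $Q_{su}=\sum_fx_{sf}x_{uf}$. Files are independent, and the events $\tau_f=s$ and $\tau_f=u$ are disjoint. Thus $\mathrm{Cov}(G_s,G_u)=-Q_{su}$. Recursion (2) reads
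$$G_u=Z_u-\sum_{s<u}\theta_sQ_{su}Z_s .$$
Fix $j$. Define $a_j=1$ and, working backward,
$$a_s=\theta_s\sum_{s<u\le j}Q_{su}a_u\qquad(s<j). \tag{6}$$
In the sum $\sum_{u\le j}a_uG_u$, equation (6) cancels the coefficient of every $Z_s$ with $s<j$. Hence $Z_j=\sum_{u\le j}a_uG_u$.

We have $\sum_{s<u\le j}Q_{su}=\sum_fx_{sf}(y_{jf}-y_{sf})\le B_s$ and $\theta_sB_s\le1$. Backward induction gives $0\le a_s\le1$. We may therefore take $\xi_f=a_{\tau_f}-\mathbb Ea_{\tau_f}$, where $a_{\tau_f}=0$ if $U_f>y_{jf}$.

Finally, by (6) and $\theta_s\le2/\hat V_s$,
$$\mathrm{Var}(Z_j)=\sum_{s\le j}a_s^2V_s-2\sum_{s<j}a_s\sum_{s<u\le j}Q_{su}a_u=V_j+\sum_{s<j}a_s^2\Big(V_s-\frac2{\theta_s}\Big)\le V_j .\qquad∎$$

### C.2. Proof of Lemma 4

On $[0,1]$ we have $0\le\psi'\le2/\sqrt3$, and $\eta\le1/2$. This gives the bounds on $L_{jf}$. The sum over $j$ telescopes to $\psi(y_{mf})+\eta y_{mf}$. By convexity, $\psi(y)\le\psi(1)y=\frac2{3\sqrt3}y$.

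For $y'=y+x$ with $x\ge0$,
$$\psi(y')-\psi(y)\ge\tfrac{\sqrt3}2\big[(y'-\tfrac13)^2-(y-\tfrac13)^2\big]=\tfrac{\sqrt3}2\big[x(1-x)-2x(1-y')+\tfrac x3\big].$$
Put $J=\hat V_j-2B_j$ and sum over files. This gives $L_j\ge\frac{\sqrt3}2(J+C_j/3)$.

If $J\le0$, then $\rho_j=0$ and there is nothing to prove. Otherwise $\rho_j=J/\hat V_j$, so $\rho_j\sqrt{\hat V_j}\le\sqrt J$. The inequality of arithmetic and geometric means gives $L_j\ge\sqrt{JC_j}\ge\sqrt{JC}$. ∎

### C.3. Proof of Theorem 2

The running time and the capacity guarantee are immediate from the algorithm. Fix a path and write $U=(U_f)_f$. We bound the loss from step 4 and then the loss from step 3.

**Second moments.** By Lemma 3, for any file $g$,
$$\mathbb E[Z_j^2\mid U_g]\le V_j+1\le\hat V_j .$$
Let $\|\cdot\|$ denote the $L^2$ norm conditional on any fixed value of $U_g$. The bounds below then also hold unconditionally. The definition of $\theta_j$, the triangle inequality and Lemma 4 give
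$$\|\theta_jZ_j\|\le\frac2{\sqrt{\eta C}},\qquad\|\lambda_{jf}\|\le\frac{2y_{jf}}{\sqrt{\eta C}},\qquad\|D_{jf}\|\le\frac{2Kx_{jf}}{\sqrt C}. \tag{7}$$
The signed length of the window in step 3 is
$$p_{jf}=H_{jf}-H_{j-1,f}-D_{jf}=x_{jf}+Kx_{jf}\big(\lambda_{j-1,f}-(1-y_{jf})\theta_jZ_j\big)-D_{jf}. \tag{8}$$
Write $p_{jf}=x_{jf}(1+W_{jf})$, with $W_{jf}=0$ when $x_{jf}=0$. By (7),
$$\|W_{jf}\|^2\le\frac{36K^2}{\eta C}\le36\,C^{-3/8}. \tag{9}$$
Since $|W|-1\le W^2$,
$$(p_{jf})_+\le p_{jf}+x_{jf}W_{jf}^2,\qquad(p_{jf})_+\le x_{jf}(2+W_{jf}^2). \tag{10}$$

**Few proposals are discarded.** Given $U$, different files are proposed at $j$ independently, with probabilities
$$\pi_{jf}\le(1-\delta)\mathbf 1[\tau_f=j]+\delta(p_{jf})_+ .$$
Let $N_j$ be the number of proposals. Summing (8) and using (2),
$$\sum_fp_{jf}=C_j+K\big(Z_j-G_j-\theta_jB_jZ_j-\rho_j(Z_j)_+\big)\le C_j-KG_j .$$
Because $\delta K=1-\delta$, this term cancels the overflow of the rigid files. With (10), we obtain
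$$\mathbb E[N_j\mid U]\le C_j+\delta\sum_fx_{jf}W_{jf}^2 .$$
If $\tau_f=j$, then $\pi_{jf}\ge1-\delta$, so $f$ contributes at most $\delta$ to the conditional variance. Any other file contributes at most $\delta(p_{jf})_+$. Hence
$$\mathrm{Var}(N_j\mid U)\le\delta(C_j+G_j)+\delta\sum_fx_{jf}(2+W_{jf}^2).$$

Define
$$b_j(U)=\min\Big\{1,\ \frac{\mathbb E[(N_j+1-C_j)_+\mid U]}{C_j}\Big\}.$$
The numerator is at most $1+(\mathbb E[N_j\mid U]-C_j)_++\sqrt{\mathrm{Var}(N_j\mid U)}$. Using (9), $\mathbb E[G_j\mid U_g]\le1$ and Jensen's inequality, for every file $g$,
$$\mathbb E[b_j\mid U_g]=O\big(C^{-1}+\delta C^{-3/8}+\sqrt{\delta/C}\big)=O(C^{-5/8}). \tag{11}$$

Given $U$, the number $N'\le N_j$ of proposals other than $f$ is independent of whether $f$ is proposed. If $f$ is proposed, it is discarded with probability
$$\mathbb E\Big[\frac{(N'+1-C_j)_+}{N'+1}\ \Big|\ U\Big]\le b_j(U).$$
By (9)–(11) and $b_j\le1$,
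$$\begin{aligned}\Pr[f\text{ is proposed and discarded at }j]&\le\mathbb E\big[\mathbf 1[\tau_f=j]\,b_j\big]+\delta x_{jf}\big(2\,\mathbb Eb_j+\mathbb EW_{jf}^2\big)\\&=O(C^{-5/8})\,x_{jf}.\end{aligned} \tag{12}$$

**Each file is proposed often enough.** Write $y=y_{mf}$. A rigid file is proposed on the path with probability $y$.

For a flexible file, consider $z\in(0,H_{mf}]$ and the first $j$ with $H_{jf}\ge z$. Then $z$ lies in the window of cache $j$ unless $z\in(H_{j-1,f},H_{j-1,f}+D_{jf}]$. Given $U$, the file is therefore proposed with probability at least
$$H_{mf}-(H_{mf}-1)_+-\sum_jD_{jf}.$$
We have $\mathbb EH_{mf}=y$, because every $Z_j$ is centered. Also,
$$(H_{mf}-1)_+=(1-y)(-K\lambda_{mf}-1)_+\le K^2\lambda_{mf}^2 .$$
By (7), $\delta\,\mathbb E(H_{mf}-1)_+=O(C^{-5/8})\,y$.

We now use the $L^1$ Berry–Esseen theorem (Chen et al., 2011, Chapter 4). It states that a sum of independent centered variables $\xi_f$ with total variance $\sigma^2>0$ is within Wasserstein distance $O(\sum_f\mathbb E|\xi_f|^3/\sigma^2)$ of $\mathcal N(0,\sigma^2)$. By Lemma 3, this gives
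$$\mathbb E(Z_j)_+\le\sqrt{\hat V_j/(2\pi)}+O(1).$$
Lemma 4, with $L_j\ge\eta C$ and $\rho_j\le1$, now yields
$$\delta\sum_j\mathbb ED_{jf}\le\sum_jL_{jf}\Big(\frac1{\sqrt{2\pi C}}+O\Big(\frac1{\eta C}\Big)\Big)\le\Big(\frac{2}{3\sqrt3}\cdot\frac1{\sqrt{2\pi C}}+O(C^{-5/8})\Big)y .$$
The leading term equals $\gamma_Cy$. Averaging over the two types, $f$ is proposed on the path with probability at least $(1-\gamma_C-O(C^{-5/8}))y$. Subtracting (12), summed over the path, completes the proof. ∎

## Appendix D. Proof of Theorem 5

**Part 1.** Let $\mathcal W$ be the set of $w\in[0,1]^{n\times N}$ for which some $x$ feasible in (1) satisfies $w_{if}\le\sum_{j\in\mathrm{Path}(i)}x_{jf}$ for all $i,f$. Projecting onto $\mathcal W$, and finding such an $x$, is a convex quadratic program of polynomial size.

Let $z(t)\in\{0,1\}^{n\times N}$ encode the requests of round $t$. Start from $w(1)=0$, and let $w(t+1)$ be the projection of $w(t)+\sqrt{\Gamma/T}\,z(t)$ onto $\mathcal W$. In round $t$, apply Algorithm 1 to the $x$ associated with $w(t)$.

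The hit indicators $w^*$ of the best configuration lie in $\mathcal W$. We have $\|w^*\|_2^2\le n\Gamma$ and $\|z(t)\|_2^2=n$. The gradient ascent bound (Zinkevich, 2003) gives
$$\mathrm{OPT}-\sum_t\langle w(t),z(t)\rangle\le\frac{n\Gamma}{2\sqrt{\Gamma/T}}+\frac{\sqrt{\Gamma/T}}2\,nT=n\sqrt{\Gamma T}.$$
For small $\epsilon$, the assumption on $C$ implies $1-\gamma_C-c_0C^{-5/8}\ge1/(1+\epsilon)$. By Theorem 2, the expected reward in round $t$ is then at least $\langle w(t),z(t)\rangle/(1+\epsilon)$.

**Part 2.** Increasing $C$ only shrinks the class of instances, so take $C=\lfloor(1-\kappa)\frac2{27\pi\epsilon^2}\rfloor$. Then $\epsilon\le(1-4\kappa')\gamma_C$ for $\kappa'=\kappa/8$. Take an instance from Theorem 1(a) with parameter $\kappa'$, and let $\mathrm{val}(Y)$ be the fraction of its requests that $Y$ hits.

Run the policy on a sequence in which every client, in every round, requests an independent uniform file from its set $F$. The configuration $Y(t)$ is independent of the requests of round $t$, so the expected reward in that round is $n\,\mathbb E\,\mathrm{val}(Y(t))$. In the Yes case, for a sufficiently large polynomial $T$, the regret bound gives
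$$\frac1T\sum_t\mathbb E\,\mathrm{val}(Y(t))\ge\frac{1-\kappa'\gamma_C}{1+\epsilon}-\kappa'\gamma_C\ge1-(1-2\kappa')\gamma_C .$$
Since $\mathrm{val}\le1$, with probability at least $\kappa'\gamma_C$ some $Y(t)$ has value above $1-(1-\kappa')\gamma_C$. If the policy violates a capacity with probability at most $\kappa'\gamma_C/2$, we find a feasible such configuration with probability at least $\kappa'\gamma_C/2$, which is a positive constant. In the No case none exists. Repeating the experiment gives an RP algorithm for an NP-hard problem. ∎

## Appendix E. Level-Dependent Rewards

Theorem 1 applies to this more general model as well. The next result matches it for two levels, and comes within the factor $3\sqrt3/2$ at every depth. Part (b) is a direct combination of known tools.

**Theorem 8** *For general rewards and every $C\ge1$, the offline problem has a randomized polynomial-time approximation with ratio (a) $1-\gamma_C$ when $m=2$, and (b) $1-1/\sqrt{2\pi C}$ for every $m$.*

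**Proof** (a) Treat each upper cache separately. Let it have reward $r_0$ and contents $R$. Consider a cache below it with reward $r$, capacity $D\ge C$ and aggregate request counts $X_f$. For $\tau>0$, put
$$P_\tau=\{f:rX_f>\tau\},\qquad M_\tau=\{f:(r-r_0)X_f\le\tau<rX_f\}.$$
From these requests, the upper cache alone earns $\int|R\cap M_\tau|\,d\tau$. Storing $f$ below adds more than $\tau$ exactly when $f\in P_\tau\setminus(R\cap M_\tau)$. Storing the $D$ files of largest gain therefore gives the total
$$\int_0^\infty\min\{|P_\tau|,\ D+|R\cap M_\tau|\}\,d\tau .$$
The objective is thus a nonnegative combination of polynomially many submodular terms $\min\{k,D+|R\cap M|\}$ with $|M|\le k$.

Solve the linear program obtained by replacing $|R\cap M|$ with $\mu=\sum_{f\in M}x_f$. For a submodular objective, pipage rounding respects the capacity and is in expectation at least as good as independent rounding (Calinescu et al., 2011). Terms with $k\le D$ are constant. For $k>D$, we use the fact that the binomial minimizes concave expectations among sums of $k$ independent indicators with a given mean (Hoeffding, 1956). The term then has expectation at least
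$$\phi(\mu)=\mathbb E\min\{k,\ D+\mathrm{Bin}(k,\mu/k)\}.$$
This function is concave and nondecreasing, and $\phi(0)=D$. With $q=D/k$, de Moivre's formula and Stirling's bounds give
$$k-\phi(k-D)=kq(1-q)\Pr[\mathrm{Bin}(k,q)=D]\le\sqrt{\frac{kq(1-q)}{2\pi}}=k\,\frac{q\sqrt{1-q}}{\sqrt{2\pi D}}\le k\gamma_C .$$
Concavity and monotonicity now imply $\phi(\mu)\ge(1-\gamma_C)\min\{k,D+\mu\}$.

(b) The reward of a request is a nonnegative combination of indicators that the file is stored in an initial segment $I$ of the client's path. Relax each indicator to $\min\{1,\sum_{j\in I}x_{jf}\}$ and solve the resulting linear program.

Let $y_{jf}$ now be the untruncated cumulative mass. Propose $f$ at $j$ if $(y_{j-1,f},y_{jf}]$ meets $U_f+\mathbb Z$. Then $f$ is proposed somewhere in $I$ with probability exactly $\min\{1,\sum_{j\in I}x_{jf}\}$. At each cache, files are proposed independently with probabilities $x_{jf}$.

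For such proposals, the scheme of Kashaev and Santiago (2021) keeps at most $C_j$ files, and keeps each proposed file with conditional probability at least
$$1-e^{-C_j}C_j^{C_j}/C_j!\ \ge\ 1-1/\sqrt{2\pi C}.$$
Condition on $U_f$ and apply this bound at the first cache of $I$ where $f$ is proposed. ∎
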